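\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\poly}{\operatorname{poly}}

\title{Soft Labels Can Save Exponentially Many Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much smaller can a network be if it is trained on a teacher's soft labels instead of hard labels? \citet{mandal} approached this question by comparing two sufficient widths, both polynomial in the inverse of the kernel margin $\gamma$. We show that the true gap can be exponential. We give a noiseless classification problem in dimension $d$ on which gradient descent with hard labels needs $2^{\Theta(d)}$ neurons. Below that width, the symmetric random initialization is an exact local minimum of the population risk for every convex loss and every initialization scale, so no step size or training time helps. With soft labels, $O(d\ln d\,\ln(d/\epsilon))$ neurons reach test error $\epsilon$ in polynomial time. This is within logarithmic factors of the smallest network that represents the labels. The teacher is the maximum-margin predictor of the limiting kernel, fitted to the same hard labels. In terms of the margin, the two widths are $\gamma^{-\Theta(1)}$ and $\widetilde\Theta(\ln(1/\gamma))$. On a variant of the problem, polynomial-size students still succeed, while hard labels defeat every statistical query algorithm of subexponential cost. Finally, we show that the exponential gap is the largest possible, up to logarithmic factors in the exponent.
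\end{abstract}

\noindent\textbf{Keywords:} Knowledge Distillation, Model Compression, Overparameterization, Feature Learning

\section{Introduction}

In knowledge distillation, a large teacher is fitted to labeled data, and a small student is then fitted to the teacher's output probabilities \citep{hinton}. The student is often better than a network of the same size trained on the labels directly. This is puzzling. The two small networks have the same expressive power, and the teacher knows only what it learned from the labels.

\citet{mandal} posed the puzzle as a question about width. They consider two-layer ReLU networks and data that the limiting kernel separates with margin $\gamma$. They show that projected gradient descent reaches error $\epsilon$ with $\widetilde O(1/(\gamma^2\epsilon))$ neurons under soft labels, and with $\widetilde O(1/\gamma^4)$ neurons under hard labels. Both are upper bounds, and the difference between them depends on the training setup. With another scaling of the network, or with both layers trained, $\widetilde O(1/\gamma^2)$ neurons also suffice for hard labels \citep{munteanu,telgarsky}. This leaves open whether soft labels save neurons that no tuning of hard-label training can recover, and if so, how many.

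We answer both questions.
\begin{enumerate}
\item We construct a problem on which the hard labels are \emph{exactly} uncorrelated with all ReLU neurons, except for a fraction $2^{-(d-2)/2}$ of them. A symmetrically initialized network of width $o(2^{d/2})$ therefore never leaves its initialization (Theorem~\ref{thm:hard}).
\item We prove that the maximum-margin kernel teacher is more confident on examples far from the class boundary, and that this difference reveals the relevant features. Gradient descent on its soft labels trains a student of width $\widetilde O(d)$ in polynomial time (Theorem~\ref{thm:soft}). Any accurate network needs width $\Omega(d)$.
\item On a second problem from the same family, the obstruction extends to every architecture and initialization, in the statistical query model (Theorem~\ref{thm:sq}). A student of width $\widetilde O(d^2/\epsilon)$ still learns from the soft labels.
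\item If $k$ neurons classify the data with inverse-polynomial margin, then $\exp(\widetilde O(k))$ neurons suffice for hard-label training (Theorem~\ref{thm:converse}). Our separation thus has the largest possible order.
\end{enumerate}

\subsection{Related Work}

Much of the theory of distillation concerns linear or linearized students \citep{phuong,jizhu}, or the variance of the empirical risk \citep{menon}. \citet{xie} study two models in which distillation and direct training reach the same solution at different speeds. Our labels are deterministic, and our lower bound holds with unlimited data and unlimited time, so neither variance nor speed accounts for the gap.

The closest result on feature learning is due to \citet{panigrahi}. For $k$-sparse parity, they show that an \emph{intermediate} checkpoint of the teacher has low-degree correlations that reduce the sample complexity of a student of width $\widetilde\Theta(2^k)$. We share their idea that a teacher helps by exposing a low-degree signal. In our case the signal comes from a single fully fitted teacher, the resource saved is width, and the student has nearly minimal size.

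On the hard-label side, \citet{munteanu} prove a lower bound of $\Omega(1/\gamma)$ using alternating points on a circle. That bound concerns expressive power, so it applies to soft labels as well. Alternating planar networks hidden in high dimension were used by \citet{dkkz} for correlational query lower bounds, and the moment-matching method behind Theorem~\ref{thm:sq} goes back to \citet{dks}. \citet{shamir} exhibits targets with exponentially small gradients. \citet{safran} and \citet{zimmermann} construct spurious local minima of two-layer networks. In Theorem~\ref{thm:hard} the gradient is exactly zero, and the spurious minimum is the random initialization itself.

Our upper bounds use three known techniques. Learning features with one large gradient step follows \citet{daniely}, \citet{ba} and \citet{damian}. The analysis of the later steps is the comparator argument of \citet{jt}, which \citet{mandal} adapted to soft labels. Theorem~\ref{thm:converse} clears denominators in a rational approximation, as in \citet{brs} and \citet{klivans}.

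\section{Preliminary Observations}\label{sec:prelim}

We first describe the data and the two facts that drive the separation. Let $d\ge19$ be odd and put $k=d-1$. An input is a unit vector
\[
x=(r\cos\theta,\ r\sin\theta,\ s\xi)\in\R^d,\qquad s=\sqrt{1-r^2},
\]
with $r,\theta,\xi$ independent. The vector $\xi$ is uniform on the unit sphere of $\R^{d-2}$. The angle lies on the grid $\theta_n=\pi n/(3k)$, $n\in\mathbb Z/6k\mathbb Z$. Its label and its probability are
\begin{equation}\label{eq:data}
y=\sgn\cos k\theta,\qquad \Pp(\theta)=\frac1{6k}\Big(1+\frac y2\cos2\theta\,\cos2k\theta\Big).
\end{equation}
The labels form $2k$ alternating runs of three grid points. We call the middle point of a run a \emph{prototype} and the other two \emph{borderline}. The factor $\cos2k\theta$ equals $1$ on prototypes and $-1/2$ on borderline points. Thus prototypes are more common in the positive class near the first axis, and in the negative class near the second.

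We use two laws for the radius. Both satisfy $r\le s$.
\begin{enumerate}
\item \textbf{Distribution $\D_1$:} $r=1/\sqrt2$.
\item \textbf{Distribution $\D_2$:} $r$ is the length of the first two coordinates of a uniform unit vector in $\R^d$, conditioned to lie in $[2^{-d},1/\sqrt2]$.
\end{enumerate}

\paragraph{A typical neuron sees only low frequencies.}
Write $w=(w_\parallel,w_\perp)\in\R^2\times\R^{d-2}$. Let $\varphi$ be the angle of $w_\parallel$, let $\rho=\norm{w_\parallel}/\norm{w_\perp}$, and define the open cone $\B=\{w:\rho<1\}$. For $w\sim\mathcal N(0,I_d)$, the angle $\varphi$ is uniform and independent of $\rho$, and
\begin{equation}\label{eq:rho}
\Pp(\rho\ge t)=\E\,e^{-t^2\norm{w_\perp}^2/2}=(1+t^2)^{-(d-2)/2}.
\end{equation}
In particular $\Pp(w\notin\B)=2^{-(d-2)/2}$.

A coordinate $\zeta$ of $\xi$ has density $\omega(t)\propto(1-t^2)^{(d-5)/2}$ on $[-1,1]$. Since $d$ is odd, this is a polynomial. Let $\sigma(t)=\max(t,0)$ and $\Phi(t)=\E\,\sigma(t+\zeta)$. Then $\Phi''=\omega$, so $\Phi$ is a polynomial of degree $k-2$ on $[-1,1]$. Hence, for $w\in\B$,
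\begin{equation}\label{eq:key}
\E[\sigma(w^\top x)\mid r,\theta]=s\norm{w_\perp}\,\Phi\Big(\frac{r\rho}{s}\cos(\theta-\varphi)\Big)
\end{equation}
is a trigonometric polynomial in $\theta$ of degree at most $k-2$.

\paragraph{Only soft labels have low frequencies.}
For a soft label $p(x)\in[0,1]$, let $q(x)=|p(x)-\ind(y=1)|$ be the probability it gives to the wrong class. Call $p$ \emph{regular} if $q$ equals $q_{\rm b}(r)$ on borderline points and $q_{\rm p}(r)$ on prototypes, with
\[
\Delta(r):=q_{\rm b}(r)-q_{\rm p}(r)\ge0 .
\]
We write $\langle\cdot\rangle$ for the uniform average over an angle in $[0,2\pi)$.

\begin{lemma}\label{lem:moments}
Let $p$ be regular and let $P$ be a trigonometric polynomial of degree at most $k-2$. Then
\[
\E[yP(\theta)]=0,\qquad \E\big[(p-\tfrac12)P(\theta)\mid r\big]=\tfrac16\Delta(r)\,\langle P(\theta)\cos2\theta\rangle .
\]
If the degree is at most $k-3$, then also $\E P(\theta)=\langle P\rangle$.
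\end{lemma}

So a typical neuron receives no signal from the hard labels. It does receive a signal from a teacher that is less sure of borderline points than of prototypes.

\section{Theoretical Results}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. Matrix norms are Frobenius norms.

\subsection{Model and Assumptions}\label{sec:model}

The student is the network of \citet{mandal},
\[
f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(W_j^\top x),
\]
with fixed signs $a_j$. We use their symmetric initialization, applied to antipodal pairs. That is, $4$ divides $m$, we draw $m/4$ independent vectors $w\sim\mathcal N(0,I_d)$, and each gives a \emph{block} of four neurons $(a_j,W_j(0))=(\pm1,\pm w)$. The initial output is zero.

Let $\mathcal H$ be the space of square-integrable maps $\R^d\to\R^d$ under $\mathcal N(0,I_d)$, and let $\phi_x(w)=\ind(w^\top x>0)\,x$. The margin condition of \citet{jt} is the following.

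\begin{assumption}\label{ass:margin}
There is $\bar v\in\mathcal H$ with $\norm{\bar v(w)}\le1$ for all $w$, such that $y\langle\bar v,\phi_x\rangle_{\mathcal H}\ge\gamma>0$ on the support of the data.
\end{assumption}

Both $\D_1$ and $\D_2$ satisfy it (Proposition~\ref{prop:size}). The \emph{teacher} is the hard-margin support vector machine for these features:
\[
z(x)=\langle v^*,\phi_x\rangle_{\mathcal H},
\]
where $v^*$ is the point of least norm in the closed convex hull of $\{y\phi_x:(x,y)\text{ in the support}\}$. It is determined by the hard labels alone. On finite samples it is the direction to which gradient descent on the logistic loss converges in the kernel limit \citep{soudry}. At temperature $\tau$, the soft label is $p(x)=\mu(z(x)/\tau)$, where $\mu(t)=1/(1+e^{-t})$.

Let $\ell(p,f)=p\ln(1+e^{-f})+(1-p)\ln(1+e^f)$. It differs from the KL loss by a term that does not involve $f$. The soft-label risk and the classification error are
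\[
R^s(W)=\E\,\ell(p(x),f(x;W)),\qquad R(W)=\Pp(yf(x;W)\le0).
\]
These are population quantities, so $R$ is a test error. Training is gradient descent with $\sigma'(0)=0$:
\begin{equation}\label{eq:gd}
W(t+1)=W(t)-\eta_tG_t,\qquad \norm{G_t-\nabla R^s(W(t))}\le\iota .
\end{equation}
The first step size is $\eta_0$, and all later ones equal $\eta$. The gradient errors may be arbitrary within the \emph{accuracy} $\iota$. Per-example gradients have norm at most $1$. By Chebyshev's inequality, fresh minibatches of size $T/(\delta\iota^2)$ therefore meet this accuracy for $T$ steps with probability at least $1-\delta$.

\subsection{Neuron Requirement for Soft-label Training}

\begin{theorem}\label{thm:soft}
Let $\epsilon,\delta\in(0,1/2)$. Consider either of the following settings.
\begin{enumerate}
\item[(a)] The distribution is $\D_1$, the temperature makes the smallest value of $yz(x)/\tau$ equal to $1$, and
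\[
m\ge C\,d\,\ln(d/\delta)\,\ln(d/\epsilon).
\]
\item[(b)] The distribution is $\D_2$, the temperature is a suitable function of $d$ and $\epsilon$, and
\[
m\ge C\,d^2\epsilon^{-1}\ln(d/\delta)\,\ln^2(d/\epsilon).
\]
\end{enumerate}
Then there are parameters with $\eta_0,1/\eta,T,1/\iota\le\poly(m,1/\epsilon,1/\delta)$ such that the following holds. With probability at least $1-\delta-m2^{-(d-2)/2}$ over the initialization, every run of \eqref{eq:gd} satisfies
\[
\frac1T\sum_{t=1}^TR(W(t))\le\epsilon .
\]
\end{theorem}

The next result shows that the width in part (a) is nearly the least possible. It also locates the kernel margin.

\begin{proposition}\label{prop:size}
On both distributions, some network with $2k$ neurons has zero error, and every two-layer ReLU network with error at most $1/8$ has at least $k/4$ neurons. The best margin in Assumption~\ref{ass:margin} satisfies $\gamma\le2^{-(d-2)/2}$. It is at least $e^{-Cd}$ for $\D_1$ and at least $e^{-Cd^2}$ for $\D_2$.
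\end{proposition}

\subsubsection{Comparison with Hard-label Training}

We allow hard-label training more freedom than the student. It may train both layers and minimize $R^h(a,W)=\E\,\ell_h(yf(x))$ for any differentiable loss $\ell_h$. This includes the logistic loss at any output scale, the squared loss, and label smoothing.

\begin{theorem}\label{thm:hard}
Let the distribution be $\D_1$ or $\D_2$. Take any random initialization for which $f\equiv0$ and each $W_j(0)$ is a centered isotropic Gaussian of any positive variance. With probability at least $1-m2^{-(d-2)/2}$, the following hold for all $\ell_h$ at once.
\begin{enumerate}
\item[(a)] The gradient of $R^h$ with respect to both layers is zero at the initialization. Hence gradient descent, with any step sizes and any momentum, has $f\equiv0$ at all times.
\item[(b)] If $\ell_h$ is convex, the initialization is a local minimum of $R^h$. In fact it minimizes $R^h$ over all networks whose hidden weights lie in $\B$.
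\end{enumerate}
\end{theorem}

On $\D_2$, the difficulty does not depend on the architecture or on the initialization. A \emph{statistical query} is a function $\psi(x,y)\in[-1,1]$, answered by its expectation up to a given tolerance.

\begin{theorem}\label{thm:sq}
Let $d$ be large, and rotate the inputs of $\D_2$ by an unknown, uniformly random orthogonal matrix. Consider any algorithm that makes at most $e^{cd}$ statistical queries of tolerance $e^{-cd}$ to the hard-labeled data. There are valid answers under which its output has error at least $1/2-e^{-cd}$, with probability at least $1-e^{-cd}$.
\end{theorem}

Each coordinate of a bounded gradient is one query. Theorem~\ref{thm:sq} therefore covers inexact gradient descent of the form \eqref{eq:gd}, on networks of any depth and from any initialization. Theorem~\ref{thm:soft} is unaffected by the rotation, because the teacher and the training procedure are rotation equivariant.

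\paragraph{Comparing the neuron requirements.}
Table~\ref{tab} collects the results for $\D_1$. The teacher classifies every point correctly, so its hard decisions are the original labels. The whole gain comes from how its confidence varies between examples.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Task & Width in $d$ & Width in $\gamma$ & Source\\
\midrule
Representing the labels & $\Theta(d)$ & $\Theta(\ln(1/\gamma))$ & Proposition~\ref{prop:size}\\
Training on soft labels & $O(d\ln^2d)$ & $\widetilde\Theta(\ln(1/\gamma))$ & Theorem~\ref{thm:soft}\\
Training on hard labels & $2^{\Theta(d)}$ & $\gamma^{-\Theta(1)}$ & Theorem~\ref{thm:hard}, Lemma~\ref{lem:wide}\\
\bottomrule
\end{tabular}
\caption{Neurons needed on $\D_1$, for small constant error and failure probability.}\label{tab}
\end{table}

\subsection{Proof Sketch of Theorem~\ref{thm:soft}}

\paragraph{The teacher.}
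By symmetry, the teacher contains only the angular frequencies $k,3k,5k,\dots$. We write the kernel's Fourier coefficients as Laplace transforms of a positive function and show that frequency $k$ dominates. It follows that the teacher's margin on prototypes is at least $3/2$ times its margin on borderline points.

\paragraph{The first step.}
Lemma~\ref{lem:moments} and \eqref{eq:key} give the initial gradient in closed form. For a neuron with $\norm{w_\parallel}/\norm{w_\perp}=\rho$, the corresponding ratio of its gradient is at least $1/\rho$. One large step thus moves the neurons close to the relevant plane. Their angles remain spread around the circle.

\paragraph{The later steps.}
Among $\widetilde O(d)$ neurons, every gap between neighboring grid angles receives a nearly noiseless activation boundary. The linearization at the new weights can then reproduce the teacher. These weights are large, so their activation patterns hardly change afterwards, and a convexity argument finishes the proof.

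\section{Optimality of the Exponential Gap}

Soft labels cannot save more than exponentially many neurons when the small network has a reasonable margin. In this section $k\ge1$ and $d\ge2$ are arbitrary.

\begin{theorem}\label{thm:converse}
Consider any distribution on unit vectors in $\R^d$. Suppose that $yf^*(x)\ge\gamma_0>0$ on its support, where
\[
f^*(x)=\sum_{j=1}^k\alpha_j\sigma(u_j^\top x),\qquad \norm{u_j}=1,\qquad\sum_j|\alpha_j|\le1 .
\]
Suppose also that $f^*$ is even, or that the inputs have a bias coordinate $x_d=1/\sqrt2$. Then Assumption~\ref{ass:margin} holds with
\[
\ln(1/\gamma)\le\Gamma:=Ck\ln^2(3/\gamma_0)\ln(3d/\gamma_0).
\]
Consequently, hard-label gradient descent on the logistic loss reaches expected average error $\epsilon\in(0,1/2)$ whenever $m\ge(e^\Gamma/\epsilon)^C$.
\end{theorem}

If $d$ and $1/\gamma_0$ are polynomial in $k$, this width is $\exp(O(k\ln^3k))$ for constant $\epsilon$. The distribution $\D_1$ is of this kind: it is classified by an even network of $2(d-1)$ neurons with $\gamma_0\ge c/d^2$ (Appendix~\ref{app:size}). So it attains the bound up to logarithmic factors in the exponent.

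\section{Conclusions}

A small classifier may be reachable from hard labels only through exponential overparameterization. We have shown that a teacher can bear this entire cost. Its confidence values then let a student of nearly minimal width find the features in polynomial time. This complements the mechanism of \citet{mandal}, in which soft labels help by keeping the student near its initial features.

The results have limits. The separation concerns constructed distributions and an infinite-width teacher. The student takes one large first step, and we do not know whether a constant step size suffices. The lower bounds cover exact population gradients and statistical queries. They do not cover small-batch training with unlimited numerical precision.

\begin{thebibliography}{99}\small
\bibitem[Ba et~al.(2022)]{ba} J.~Ba, M.~Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, and G.~Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. \emph{NeurIPS}, 2022.
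\bibitem[Beigel et~al.(1995)]{brs} R.~Beigel, N.~Reingold, and D.~Spielman. PP is closed under intersection. \emph{J. Comput. Syst. Sci.}, 1995.
\bibitem[Damian et~al.(2022)]{damian} A.~Damian, J.~Lee, and M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. \emph{COLT}, 2022.
\bibitem[Daniely and Malach(2020)]{daniely} A.~Daniely and E.~Malach. Learning parities with neural networks. \emph{NeurIPS}, 2020.
\bibitem[Diakonikolas et~al.(2017)]{dks} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[Diakonikolas et~al.(2020)]{dkkz} I.~Diakonikolas, D.~Kane, V.~Kontonis, and N.~Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. \emph{COLT}, 2020.
\bibitem[Groemer(1996)]{groemer} H.~Groemer. \emph{Geometric Applications of Fourier Series and Spherical Harmonics}. Cambridge University Press, 1996.
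\bibitem[Hinton et~al.(2015)]{hinton} G.~Hinton, O.~Vinyals, and J.~Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
\bibitem[Ji and Telgarsky(2020)]{jt} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem[Ji and Zhu(2020)]{jizhu} G.~Ji and Z.~Zhu. Knowledge distillation in wide neural networks: Risk bound, data efficiency and imperfect teacher. \emph{NeurIPS}, 2020.
\bibitem[Klivans and Servedio(2008)]{klivans} A.~Klivans and R.~Servedio. Learning intersections of halfspaces with a margin. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[Mandal et~al.(2024)]{mandal} S.~Mandal, X.~Lin, and R.~Srikant. A theoretical analysis of soft-label vs hard-label training in neural networks. arXiv:2412.09579, 2024.
\bibitem[Menon et~al.(2020)]{menon} A.~Menon, A.~Rawat, S.~Reddi, S.~Kim, and S.~Kumar. Why distillation helps: a statistical perspective. arXiv preprint, 2020.
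\bibitem[Munteanu et~al.(2022)]{munteanu} A.~Munteanu, S.~Omlor, Z.~Song, and D.~Woodruff. Bounding the width of neural networks via coupled initialization: A worst case analysis. arXiv:2206.12802, 2022.
\bibitem[Newman(1964)]{newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 1964.
\bibitem[Panigrahi et~al.(2024)]{panigrahi} A.~Panigrahi, B.~Liu, S.~Malladi, A.~Risteski, and S.~Goel. Progressive distillation induces an implicit curriculum. arXiv:2410.05464, 2024.
\bibitem[Phuong and Lampert(2019)]{phuong} M.~Phuong and C.~Lampert. Towards understanding knowledge distillation. \emph{ICML}, 2019.
\bibitem[Safran and Shamir(2018)]{safran} I.~Safran and O.~Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{ICML}, 2018.
\bibitem[Shamir(2018)]{shamir} O.~Shamir. Distribution-specific hardness of learning neural networks. \emph{JMLR}, 2018.
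\bibitem[Soudry et~al.(2018)]{soudry} D.~Soudry, E.~Hoffer, M.~Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 2018.
\bibitem[Telgarsky(2022)]{telgarsky} M.~Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.
\bibitem[Xie et~al.(2026)]{xie} A.~Xie, L.~Schmidt, and J.~Duchi. Two mathematical models of knowledge distillation. arXiv:2611.17230, 2026.
\bibitem[Zimmermann et~al.(2026)]{zimmermann} J.~P. Zimmermann, A.~Balakin, M.~Grillo, and G.~Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:soft}}

We use the following standard bounds for a coordinate $\zeta$ of $\xi$:
\[
\omega\le C\sqrt d,\qquad \omega(t)\ge c\sqrt d\ \text{ for }|t|\le d^{-1/2},\qquad \Pp(|\zeta|>t)\le2e^{-(d-2)t^2/2}.
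\]

\subsection{Proof of Lemma~\ref{lem:moments}}

Frequencies on the grid are taken modulo $6k$. A function that changes sign under $\theta\mapsto\theta+\pi/k$ has only the frequencies $\pm k$ and $3k$. This applies to $y$ and to $y\cos2k\theta$. Hence $6k\,\Pp(\theta)-1$ has only the frequencies $\pm k\pm2$ and $3k\pm2$. This proves the last claim, and shows that \eqref{eq:data} sums to one.

Next, $6k\,\Pp(\theta)y=y+\frac12\cos2\theta\cos2k\theta$ has no frequency of absolute value below $k$. This proves the first claim.

Finally, $p-\frac12=y(\frac12-q)$ and $q=\bar q(r)-\frac23\Delta(r)\cos2k\theta$, where $\bar q=(2q_{\rm b}+q_{\rm p})/3$. Therefore
\[
6k\,\Pp(\theta)\,(p-\tfrac12)=\big(y+\tfrac12\cos2\theta\cos2k\theta\big)\big(\tfrac12-\bar q+\tfrac23\Delta\cos2k\theta\big).
\]
Frequencies below $k$ occur only in the product $\frac13\Delta\cos2\theta\cos^22k\theta=\frac16\Delta\cos2\theta\,(1+\cos4k\theta)$. They form the term $\frac16\Delta\cos2\theta$. \qed

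\subsection{The Teacher Is More Confident on Prototypes}

\begin{lemma}\label{lem:teacher}
On $\D_1$ and $\D_2$, the margin $yz(x)$ equals a function $z_{\rm b}(r)$ on borderline points and a function $z_{\rm p}(r)$ on prototypes. These satisfy
\[
\gamma^2\le z_{\rm b}(r)\le1,\qquad \tfrac32z_{\rm b}(r)\le z_{\rm p}(r)\le\tfrac73z_{\rm b}(r).
\]
In particular, the soft labels are regular at every temperature.
\end{lemma}

\begin{proof}
\emph{Step 1: symmetry.} The support is compact and $x\mapsto y\phi_x$ is continuous on it. So $v^*=\int y\phi_x\,d\alpha$ for a probability measure $\alpha$ on the support. We have $\norm{v^*}\ge\langle\bar v,v^*\rangle\ge\gamma$. Minimality gives $yz(x)\ge\norm{v^*}^2\ge\gamma^2$, and clearly $|z|\le1$.

Consider the compact group generated by the orthogonal maps of $\xi$, the reflection $\theta\mapsto-\theta$, and the rotation $\theta\mapsto\theta+\pi/k$. Each element $O$ preserves the support and multiplies all labels by one sign $\varepsilon$. The isometry $v\mapsto\varepsilon Ov(O^{-1}\cdot)$ sends $y(x)\phi_x$ to $y(Ox)\phi_{Ox}$. It preserves the convex hull, so it fixes $v^*$. By averaging, we may take $\alpha$ to be invariant under the group.

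With $t=x^\top x'$, the kernel is $\langle\phi_x,\phi_{x'}\rangle=t/4+t\arcsin(t)/(2\pi)$. Fix $r,r'$ and put $A=rr'$ and $B=ss'$, so that $0<A\le B$ and $A+B\le1$. Averaging over $\xi'$ amounts to substituting $t=A\cos\vartheta+B\zeta$, with $\vartheta=\theta-\theta'$. Let $K_n=K_n(r,r')$ be the $n$th Fourier coefficient of the averaged kernel in $\vartheta$. It vanishes for odd $n\ge3$. Step 2 shows that it is nonnegative for even $n\ge2$. Since the averaged kernel is continuous, its Fourier series then converges absolutely. The invariance of $\alpha$ gives
\begin{equation}\label{eq:teacher}
yz(x)=2\int\sum_{n\ge1\text{ odd}}K_{nk}(r,r')\,(y\cos nk\theta)(y'\cos nk\theta')\,d\alpha(x').
\end{equation}

\emph{Step 2: a formula for the coefficients.} We have
\[
\arcsin t=\int_0^1\frac{t\,db}{\sqrt{1-b^2t^2}},\qquad \frac1{\sqrt{1-b^2t^2}}=\frac2\pi\int_0^{\pi/2}\frac{d\upsilon}{1-b^2t^2\sin^2\upsilon}.
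\]
Hence, for the random variable $a=b\sin\upsilon\in(0,1)$,
\[
t\arcsin t=\E_a\frac{t^2}{1-a^2t^2}=\E_a\frac1{2a^2}\Big(\frac1{1-at}+\frac1{1+at}-2\Big).
\]
For even $n\ge2$, the two fractions contribute equally to $K_n$. Substitute
\[
\zeta(u)=\frac{1/a-A\cosh u}{B},\qquad u>0.
\]
This covers $(-1,1)$ because $\zeta(0)\ge1$, and it gives $1-at=aA(\cosh u-\cos\vartheta)$. The Poisson kernel identity $\langle\cos n\vartheta/(\cosh u-\cos\vartheta)\rangle=e^{-nu}/\sinh u$ now yields
\[
K_n=\E_a\frac1{2\pi a^3B}\int_0^\infty e^{-nu}M_a(u)\,du,\qquad M_a(u)=\omega(\zeta(u)),
\]
where $\omega$ is extended by zero outside $[-1,1]$.

\emph{Step 3: frequency $k$ dominates.} Fix $a$, write $M=M_a$, and let $\lambda=(d-5)/2\ge7$. For $0<u\le1$ we have $1-\zeta(u)\le(A/B)(\cosh u-1)$, and in particular $\zeta(u)>1/3$. Wherever $M>0$ in this range,
\[
(\ln M)'=\lambda\,\frac{2\zeta}{1-\zeta^2}\,\frac AB\sinh u\ \ge\ \lambda\,\frac{2\zeta}{1+\zeta}\coth\frac u2\ \ge\ \frac\lambda u .
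\]
So $M(u)/u^\lambda$ is nondecreasing on $(0,1]$. Let $I=\int_0^\infty e^{-ku}M\,du$. Restricting to $[4/k,5/k]$ gives $I\ge0.011\,M(4/k)/k$.

The sum of $e^{-nku}$ over $n=3,9,15,\dots$ is $1/(2\sinh3ku)$. We bound its integral in two parts:
\begin{align*}
\int_0^{2/k}\frac{M\,du}{2\sinh3ku}&\le M(4/k)\int_0^{2/k}\frac{(ku/4)^\lambda}{6ku}\,du=\frac{2^{-\lambda}M(4/k)}{6k\lambda}\le0.02\,I,\\
\int_{2/k}^\infty\frac{M\,du}{2\sinh3ku}&\le\frac{e^{-4}}{1-e^{-12}}\,I\le0.02\,I .
\end{align*}
Let $S_3$ be the sum of $K_{nk}$ over the odd multiples $n$ of $3$, and let $S_1$ be the sum over the other odd $n\ge1$. We have shown that $0\le S_3\le S_1/20$.

\emph{Step 4: conclusion.} For odd $n$, the factor $y\cos nk\theta$ equals $1$ on prototypes. On borderline points it equals $-1$ if $3\mid n$ and $1/2$ otherwise. So the integrand in \eqref{eq:teacher} equals
\[
S_1+S_3,\qquad S_1/2-S_3,\qquad S_1/4+S_3
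\]
when two, one or none of $x,x'$ are prototypes. Since $S_3\le S_1/20$, each of these is between $3/2$ and $7/3$ times the next. Integrating against $\alpha$ proves the lemma.
\end{proof}

\subsection{The First Gradient Step}

For regular soft labels, define
\[
F(w)=\E\big[(p(x)-\tfrac12)\sigma(w^\top x)\big],\qquad \beta=\E[r^2\Delta(r)].
\]
Since the initial output is zero, $\nabla_{W_j}R^s(W(0))=-a_j\nabla F(W_j(0))/\sqrt m$. The law of $x$ and the function $p$ are invariant under $x\mapsto-x$, because $k$ is even. So $\nabla F$ is odd.

\begin{lemma}\label{lem:gradient}
Let $p$ be regular with $\beta>0$. Let $0<\rho<1$ and $g=\nabla F(w)$. Then
\[
c\,\beta\rho^2|\cos2\varphi|/d\ \le\ \norm{g_\perp}\ \le\ \rho\norm{g_\parallel},\qquad g_\parallel\ne0 .
\]
If $\rho$ is fixed and $\varphi$ is uniform, the angle of $g_\parallel$ lies in any given arc of length $\varsigma$ with probability at least $\varsigma/(6\pi)$.
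\end{lemma}

\begin{proof}
By \eqref{eq:key} and Lemma~\ref{lem:moments}, $F(w)=\norm{w_\perp}\,G(\rho)\cos2\varphi$, where
\[
G(\rho)=\tfrac16\E\big[\Delta(r)\,s\,J(r\rho/s)\big],\qquad J(u)=\langle\cos2\theta\;\Phi(u\cos\theta)\rangle .
\]
Integration by parts, with $\Phi''=\omega$, gives
\[
J(u)=\tfrac13u^2\langle\sin^4\theta\;\omega(u\cos\theta)\rangle,\qquad
J'(u)=u\big\langle(\sin^2\theta-\tfrac23\sin^4\theta)\,\omega(u\cos\theta)\big\rangle .
\]
For $n=2,4$, put
\[
I_n=\tfrac16\E\Big[\Delta(r)\,\frac{r^2}s\,\big\langle\sin^n\theta\;\omega\big(\tfrac{r\rho}s\cos\theta\big)\big\rangle\Big].
\]
Then $G=\rho^2I_4/3$ and $G'=\rho(I_2-\frac23I_4)$.

The function $\omega(u\cos\theta)$ is nondecreasing in $\sin^2\theta$. Under the weight $\sin^2\theta$, the mean of $\sin^2\theta$ is $3/4$. Chebyshev's association inequality therefore gives $\frac34I_2\le I_4\le I_2$. Keeping only the angles with $|\cos\theta|\le d^{-1/2}$ gives $I_2-I_4\ge c\beta/d$.

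Identify $\R^2$ with $\mathbb C$. Differentiating $F$ in polar coordinates,
\begin{align*}
g_\parallel&=e^{i\varphi}\Big(G'\cos2\varphi-\frac{2iG}\rho\sin2\varphi\Big)=\tfrac23\rho I_4\,e^{i\varphi}(\kappa\cos2\varphi-i\sin2\varphi),\\
\norm{g_\perp}&=|G-\rho G'|\,|\cos2\varphi|=\rho^2(I_2-I_4)\,|\cos2\varphi|,
\end{align*}
where $\kappa=3I_2/(2I_4)-1\in[\frac12,1]$. Hence $\norm{g_\parallel}\ge\rho I_4/3>0$ and $\norm{g_\perp}\le\rho^2I_4/3$. This proves the inequalities.

As a function of $\varphi$, the angle of $g_\parallel$ has winding number $-1$ and derivative
\[
1-\frac{2\kappa}{\kappa^2\cos^22\varphi+\sin^22\varphi}\in[-3,0].
\]
It is thus onto and $3$-Lipschitz. The preimage of an arc of length $\varsigma$ has length at least $\varsigma/3$.
\end{proof}

\subsection{Convergence of the Soft-label Risk}

Define the linearization at step $t$ by
\[
f^t(x;V)=\frac1{\sqrt m}\sum_ja_j\ind(W_j(t)^\top x>0)\,V_j^\top x .
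\]
The next lemma is the comparator inequality of \citet{jt}, with gradient errors. It holds for any labels $p(x)\in[0,1]$, including hard ones.

\begin{lemma}\label{lem:descent}
Run $T$ steps of \eqref{eq:gd} with step size $\eta$ and accuracy $\iota\le1$, starting within distance $B$ of a matrix $\overline W$. Let $t$ range over the iterates at which these steps start. Then
\[
\frac1T\sum_tR^s(W(t))\le\max_t\E\,\ell\big(p(x),f^t(x;\overline W)\big)+\frac{B^2}{2\eta T}+2\eta+\iota(B+2\eta T).
\]
\end{lemma}

\begin{proof}
We have $\norm{\nabla R^s}\le1$, so $\norm{G_t}\le2$ and $\norm{W(t)-\overline W}\le B+2\eta T$. Expanding the square gives
\[
\norm{W(t+1)-\overline W}^2\le\norm{W(t)-\overline W}^2-2\eta\langle\nabla R^s(W(t)),W(t)-\overline W\rangle+2\eta\iota(B+2\eta T)+4\eta^2 .
\]
The inner product equals $\E[\partial_f\ell\cdot(f(x;W(t))-f^t(x;\overline W))]$. By convexity in $f$, it is at least $R^s(W(t))-\E\,\ell(p,f^t(x;\overline W))$. Summing over $t$ proves the claim.
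\end{proof}

We now show that the student competes with every even function of the form $r\chi(\theta)$.

\begin{proposition}\label{prop:student}
Let $p$ be regular with $\beta>0$. Let $\epsilon,\delta\in(0,1/2)$, $r_0\in(0,1]$ and $\Lambda\ge1$. Put $L=\ln(k^2\Lambda/\epsilon)$ and assume $m\ge CkL\ln(k/\delta)/r_0^2$. Let $\chi$ be a $\pi$-periodic function on the grid with $|\chi|\le\Lambda$. There are parameters with $\eta_0,1/\eta,T,1/\iota\le\poly(m,\Lambda,1/\epsilon,1/\delta,1/\beta)$ such that, with probability at least $1-\delta-m2^{-(d-2)/2}$, every run satisfies
\[
\frac1T\sum_{t=1}^TR^s(W(t))\le\E\,\ell\big(p,r\chi(\theta)\big)+4\Lambda r_0\,\Pp(r<r_0)+C\epsilon .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a good initialization.} For $0\le l<3k$, let $b_l=(l+\frac12)\pi/(3k)$ be the midpoint between $\theta_l$ and $\theta_{l+1}$. Put
\[
\rho_0=\frac{r_0}{12k}\sqrt{\frac{d-2}{2L}} .
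\]
We require four properties of the vectors $w$ that generate the blocks.
\begin{enumerate}
\item[(i)] Every $w$ lies in $\B$.
\item[(ii)] Every $w$ has $\rho^2|\cos2\varphi|\ge\delta^2/(m^2d)$.
\item[(iii)] $\norm{W(0)}^2\le4md/\delta$.
\item[(iv)] For each $l$, some $w=w^{(l)}$ has $\rho\le\rho_0$, and the angle $\psi_l$ of $\nabla F(w^{(l)})_\parallel$ is within $\pi/(12k)$ of $b_l+\pi/2$.
\end{enumerate}
By \eqref{eq:rho}, (i) fails with probability at most $m2^{-(d-2)/2}$. We have $\Pp(\rho^2<\delta/(md))\le\delta/(2m)$ and $\Pp(|\cos2\varphi|<\delta/m)\le\delta/m$. So (ii) fails with probability at most $3\delta/8$. By Markov's inequality, (iii) fails with probability at most $\delta/4$.

For (iv), equation \eqref{eq:rho} gives $\Pp(\rho\le\rho_0)\ge(d-2)\rho_0^2/4\ge cr_0^2/L$. Given such a $\rho$, Lemma~\ref{lem:gradient} puts the angle in the required arc with probability at least $1/(36k)$. So (iv) fails with probability at most $3k\exp(-cmr_0^2/(kL))\le\delta/4$. The arcs are disjoint, so the selected blocks are distinct. From now on we fix an initialization satisfying (i)--(iv).

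\emph{Step 2: the comparator.} Let $H_j=\eta_0a_j\nabla F(W_j(0))/\sqrt m$. Then $\norm{W(1)-W(0)-H}\le\eta_0\iota$. Because $\nabla F$ is odd, the four pairs $(a_j,H_j)$ in a block are $(\pm1,\pm h)$, with $h=\eta_0\nabla F(w)/\sqrt m$. Hence $f(\cdot\,;H)\equiv0$. By (ii) and Lemma~\ref{lem:gradient}, for every $j$,
\[
\norm{(H_j)_\perp}\ge h_{\min}:=\frac{c\,\eta_0\beta\delta^2}{m^{5/2}d^2}.
\]

Let $e_n=\chi(\theta_n)(\cos\theta_n,\sin\theta_n,0)\in\R^d$ and $c_l=(e_{l+1}-e_l)/2$. Then $e_{n+3k}=-e_n$ and $\norm{c_l}\le\Lambda$. For $0\le n<3k$, telescoping gives $\sum_{l<n}c_l-\sum_{n\le l<3k}c_l=e_n$. Together with the symmetry $\theta\mapsto\theta+\pi$, this shows that on the whole support
\begin{equation}\label{eq:telescope}
\sum_{l=0}^{3k-1}\sgn\big(\sin(\theta-b_l)\big)\,c_l^\top x=r\chi(\theta).
\end{equation}
Set $U_j=\sqrt m\,c_l$ for the two neurons initialized at $w^{(l)}$, and $U_j=0$ for all other neurons. The comparator is $\overline W=H+U$.

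\emph{Step 3: parameters.} Put
\[
B=2\sqrt{md/\delta}+1+\Lambda\sqrt{6km},\qquad\eta=\epsilon,\qquad T=\lceil B^2/\epsilon^2\rceil,\qquad M=B+2\eta T .
\]
None of these depends on $\eta_0$. Choose $\eta_0$ so that $h_{\min}=m^{3/2}\sqrt d\,M^2k\Lambda/\epsilon$, and let $\iota=\min(1/\eta_0,\epsilon/M)$. Then $\norm{W(1)-\overline W}\le B$, and $\norm{W(t)-H}\le M$ for $1\le t\le T$. The loss is $1$-Lipschitz in $f$. By Lemma~\ref{lem:descent}, it suffices to prove that, for each such $t$,
\begin{equation}\label{eq:goal}
\E|f^t(x;H)|+\E|f^t(x;U)-r\chi(\theta)|\le4\Lambda r_0\,\Pp(r<r_0)+C\epsilon .
\end{equation}

\emph{Step 4: activations rarely change.} Call $x$ \emph{stable} if $|H_j^\top x|>M$ for all $j$. Conditioning on $(r,\theta)$ and using $s\ge1/\sqrt2$ and $\omega\le C\sqrt d$, we get
\[
\Pp(x\text{ is not stable})\le\frac{Cm\sqrt d\,M}{h_{\min}}=\frac{C\epsilon}{\sqrt m\,Mk\Lambda}.
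\]
A neuron can have different activations under $W(t)$ and $H$ only if $|H_j^\top x|\le M$. Since $f(x;H)=0$, we have $f^t(x;H)=0$ for stable $x$, and $|f^t(x;H)|\le\sqrt m\,M$ always. So the first term of \eqref{eq:goal} is at most $C\epsilon$.

\emph{Step 5: the selected activations are accurate.} Let $h^{(l)}=\eta_0\nabla F(w^{(l)})/\sqrt m$. For stable $x$,
\[
f^t(x;U)=\sum_l\sgn\big(h^{(l)\top}x\big)\,c_l^\top x .
\]
Lemma~\ref{lem:gradient} gives $\norm{h^{(l)}_\perp}\le\rho_0\norm{h^{(l)}_\parallel}$. By the tail bound for $\zeta$, outside an event of probability $6ke^{-L}$,
\begin{equation}\label{eq:noise}
|h_\perp^{(l)\top}\xi|\le\frac{r_0}{12k}\norm{h^{(l)}_\parallel}\quad\text{for all }l .
\end{equation}
We always have $|f^t(x;U)-r\chi(\theta)|\le4k\Lambda$. So the inputs that are unstable or violate \eqref{eq:noise} contribute at most $C\epsilon$ to the second term of \eqref{eq:goal}.

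Take any other input, and let $D_l$ be the distance from $\theta-b_l$ to $\pi\mathbb Z$. Then $D_l\ge\pi/(6k)$. By (iv), $\cos(\theta-\psi_l)$ has the sign of $\sin(\theta-b_l)$, and its absolute value is at least $\frac2\pi(D_l-\frac\pi{12k})$. In view of \eqref{eq:noise}, the signs of $h^{(l)\top}x$ and $\sin(\theta-b_l)$ can differ only if
\[
D_l\le\frac\pi{12k}+\frac{\pi r_0}{24kr}.
\]
For $r\ge r_0$ this is impossible, so $f^t(x;U)=r\chi(\theta)$ by \eqref{eq:telescope}. For $r<r_0$ it holds for at most $\frac32+\frac{r_0}{4r}\le\frac{2r_0}r$ indices $l$. Each of them changes the sum by at most $2\Lambda r$, so the total error is at most $4\Lambda r_0$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Final Steps of the Proof of Theorem~\ref{thm:soft}}

\paragraph{Part (a).}
By Lemma~\ref{lem:teacher}, $yz/\tau$ equals $1$ on borderline points and a constant in $[3/2,7/3]$ on prototypes. So $\beta\ge\frac12(\mu(-1)-\mu(-3/2))\ge c$. Apply Proposition~\ref{prop:student} with $r_0=1/\sqrt2$, $\Lambda=4$ and $\chi=\sqrt2\,z/\tau$.

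The difference $R^s(W)-\E\,\ell(p,z/\tau)$ is the expected KL divergence from $p$ to $\mu(f)$. Its average over the iterates is at most $C\epsilon$. By Pinsker's inequality, a misclassified point has KL divergence at least $2(\mu(1)-\frac12)^2>0.1$. The average error is therefore at most $C\epsilon$, and rescaling $\epsilon$ proves (a).

\paragraph{Part (b).}
Before conditioning, $\Pp(r^2>t)=(1-t)^{(d-2)/2}$. So under $\D_2$ we have $\Pp(r^2<t)\le dt$. Put
\[
r_0=\sqrt{\epsilon/d},\qquad\Lambda=\ln(1/\epsilon)/r_0,\qquad\epsilon_1=\epsilon r_0 .
\]

We first choose the temperature. The function $\mathcal E(\tau)=\E\,\mu(-z_{\rm b}(r)/\tau)$ is continuous and increasing. It tends to $0$ as $\tau\to0$, and $\mathcal E(1)>1/4$. So $\mathcal E(\tau_0)=\epsilon_1$ for some $\tau_0\le1$. Let $\tau_i=(2/3)^i\tau_0$. Lemma~\ref{lem:teacher} and Proposition~\ref{prop:size} give $z_{\rm b}\ge e^{-Cd^2}$. Hence $\mathcal E(\tau_N)\le\epsilon_1/2$ for some $N\le C(d^2+\ln(1/\epsilon_1))$. It follows that some $i<N$ satisfies
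\[
\mathcal E(\tau_i)-\mathcal E(\tau_{i+1})\ge\epsilon_2:=\epsilon_1/(2N).
\]
Take $\tau=\tau_i$. Then $\E q\le\epsilon_1$. Since $z_{\rm p}\ge\frac32z_{\rm b}$, we also have $\E\Delta\ge\epsilon_2$. The event $r^2<\epsilon_2/(2d)$ has probability at most $\epsilon_2/2$, so $\beta\ge\epsilon_2^2/(4d)$. Thus $1/\beta\le\poly(d,1/\epsilon)$.

Apply Proposition~\ref{prop:student} with $\chi=\Lambda y$. We have $\Pp(r<r_0)\le\epsilon$ and $\ell(p,f)=\ln(1+e^{-yf})+q\,yf$, so
\[
\E\,\ell(p,\Lambda ry)\le2\epsilon+\Lambda\epsilon_1=2\epsilon+\epsilon\ln(1/\epsilon).
\]
The average soft-label risk is therefore at most $C\epsilon\ln(1/\epsilon)$. Since $q\le1/2$, a misclassified point has loss at least $\ln2$. Replacing $\epsilon$ by $c\epsilon/\ln(1/\epsilon)$ proves (b). \qed

\section{Lower Bounds for Hard-label Training}

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $F^h(w)=\E[y\sigma(w^\top x)]$. By \eqref{eq:key} and Lemma~\ref{lem:moments}, $F^h=0$ on the open set $\B$. For $w\in\B$ we have $\Pp(w^\top x=0)=0$, so $\E[y\ind(w^\top x>0)x]=\nabla F^h(w)=0$.

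By \eqref{eq:rho} and a union bound, all initial weights lie in $\B$ with the stated probability. At the initialization $f\equiv0$, so
\[
\nabla_{W_j}R^h=\frac{\ell_h'(0)\,a_j}{\sqrt m}\nabla F^h(W_j)=0,\qquad\partial_{a_j}R^h=\frac{\ell_h'(0)}{\sqrt m}F^h(W_j)=0 .
\]
This proves (a). Every network with hidden weights in $\B$ has $\E[yf]=0$. For convex $\ell_h$, Jensen's inequality gives $R^h\ge\ell_h(0)$, which is the initial risk. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:sq}}

Let $\widetilde\D$ be defined like $\D_2$, but without conditioning $r$. The two laws are within total variation distance $2^{-(d-2)/2}+d\,4^{-d}$. Let $\D_0$ be the law of a uniform unit vector with an independent fair label. By Lemma~\ref{lem:moments}, every polynomial $P(x)$ of degree at most $k-3$ satisfies
\begin{equation}\label{eq:match}
\E_{\widetilde\D}P=\E_{\D_0}P,\qquad\E_{\widetilde\D}[yP]=0 .
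\end{equation}

Let $Q_l$ be the Gegenbauer polynomial of degree $l$ for the sphere in $\R^d$, normalized by $Q_l(1)=1$. We use two classical facts \citep{groemer}. First, if $g$ has spherical harmonic components $g_l$ and $O$ is a uniformly random orthogonal matrix, then
\[
\E_O[g(Ox)g(Ox')]=\sum_l\norm{g_l}_2^2\,Q_l(x^\top x').
\]
Second, $Q_l(t)=\E(t+i\sqrt{1-t^2}\,\zeta')^l$, where $\zeta'$ is a coordinate of a uniform unit vector in $\R^{d-1}$.

Draw $(x,y)$ and $(x',y')$ independently from $\widetilde\D$. Except with exponentially small probability, $r,r',|\zeta'|\le1/2$ and $|\xi^\top\xi'|\le1/4$. In that case $|x^\top x'|\le1/2$, and the complex number above has squared modulus at most $1/2$. Its modulus never exceeds $1$. Hence there is an absolute $c_1>0$ such that, for large $d$,
\[
\E|Q_l(x^\top x')|\le e^{-c_1d}\qquad\text{for all }l\ge k-2 .
\]

Write a query as $\psi(x,y)=\psi_0(x)+y\psi_1(x)$ with $|\psi_j|\le1$. Let $\bar\psi_j$ be the spherical mean of $\psi_j$. The query's expectation under the rotated $\widetilde\D$, minus its expectation under $\D_0$, is $X_0+X_1$, where $X_j=\E_{\widetilde\D}[y^j(\psi_j(Ox)-\bar\psi_j)]$. Then
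\[
\E_OX_j^2=\sum_{l\ge1}\norm{(\psi_j)_l}_2^2\;\E\big[(yy')^jQ_l(x^\top x')\big]\le e^{-c_1d},
\]
because the terms with $l\le k-3$ vanish by \eqref{eq:match}.

Fix the algorithm's random bits, and answer each query by its expectation under $\D_0$. The resulting queries and the output classifier $h$ do not depend on $O$. Add the query $yh(x)$, which has mean zero under $\D_0$. Apply Chebyshev's inequality to each query, take a union bound, and add the total variation error. For small enough $c$, with probability at least $1-e^{-cd}$, every answer is within $e^{-cd}$ of the true value under the rotated $\D_2$. On this event the answers are valid, and $h$ has error at least $1/2-e^{-cd}$. For the remaining rotations, answer truthfully. \qed

\section{Proofs of Proposition~\ref{prop:size} and Theorem~\ref{thm:converse}}\label{app:size}

\subsection{Two Lemmas on the Kernel Margin}

\begin{lemma}\label{lem:poly}
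Let $P$ be an even polynomial of degree at most $n$, where $n\ge1$. Suppose that $|P|\le1$ on the unit sphere and $yP(x)\ge\kappa>0$ on the support. Then Assumption~\ref{ass:margin} holds with $\gamma=\kappa d^{-Cn}$. If $P$ is a spherical harmonic of degree $d-1$, it holds with $\gamma=\kappa e^{-Cd}$.
\end{lemma}

\begin{proof}
Let $\hat w=w/\norm w$. The Funk--Hecke formula for the cosine transform \citep{groemer} states that a spherical harmonic $P_l$ of even degree $l$ satisfies $\E_w[P_l(\hat w)\sigma(\hat w^\top x)]=\lambda_lP_l(x)$, where
\[
\lambda_0=\tfrac12\E|\hat w_1|\ge\frac1{2d},\qquad\Big|\frac{\lambda_{l+2}}{\lambda_l}\Big|=\frac{|l-1|}{l+d+1}\ge\frac1{d+3}.
\]
Decompose $P=\sum_lP_l$ and put $v(w)=\hat w\sum_lP_l(\hat w)/\lambda_l$. Then $\langle v,\phi_x\rangle_{\mathcal H}=P(x)$.

The harmonics of degree $l$ form a space of dimension at most $d^l$, so $\norm{P_l}_\infty\le d^{l/2}\norm{P_l}_2\le d^{l/2}$. Hence $\sup_w\norm{v(w)}\le d^{Cn}$. For a single harmonic of degree $k=d-1$, the supremum is at most $1/|\lambda_k|\le(2d)^{k/2+1}/(k-3)!!\le e^{Cd}$. Normalizing $v$ proves both claims.
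\end{proof}

The next lemma is a crude form of the result of \citet{jt}. We prove it to cover our initialization and the population risk.

\begin{lemma}\label{lem:wide}
Let the inputs be unit vectors satisfying Assumption~\ref{ass:margin}, let $\epsilon\in(0,1/2)$, and let $m\ge(\gamma\epsilon)^{-C}$. Then exact gradient descent on the hard-label logistic loss, with a suitable constant step size and horizon, has expected average error at most $\epsilon$.
\end{lemma}

\begin{proof}
Put $\Lambda=\ln(1/\epsilon)/\gamma$, $\eta=\epsilon$ and $T=\lceil\Lambda^2/\epsilon^2\rceil$. Let $\overline W_j=W_j(0)+\Lambda a_j\bar v(W_j(0))/\sqrt m$, so that $\norm{\overline W-W(0)}\le\Lambda$.

Fix $x$. Then $f^0(x;\overline W)$ is an average of $m/4$ independent terms in $[-\Lambda,\Lambda]$ with mean $\Lambda\langle\bar v,\phi_x\rangle$. Each neuron moves at most $\eta T/\sqrt m$. Its activation can change only if $|W_j(0)^\top x|\le\eta T/\sqrt m$, which has probability at most $\eta T/\sqrt m$. Such a change alters $f^t(x;\overline W)$ by at most $(\eta T+\Lambda)/m$. Therefore
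\[
\E_{W(0)}\max_{t<T}\big|f^t(x;\overline W)-\Lambda\langle\bar v,\phi_x\rangle\big|\le\frac{2\Lambda+\eta T(\eta T+\Lambda)}{\sqrt m}\le\epsilon .
\]
The predictor $\Lambda\langle\bar v,\phi_x\rangle$ has loss at most $\epsilon$. Lemma~\ref{lem:descent} bounds the expected average loss, and hence the error, by $C\epsilon$. Rescale $\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:size}}

\emph{A small classifier.} Let $N(\theta)=\sum_{l=0}^{k-1}(-1)^{l+1}|\sin(\theta-\pi l/k)|$. Since $|t|=\sigma(t)+\sigma(-t)$, the function $rN(\theta)$ is an even network of $2k$ neurons with unit weights. The function $N$ is even in $\theta$ and changes sign under $\theta\mapsto\theta+\pi/k$. On $[0,\pi/k]$ it is a sinusoid with right derivative $-1$ at $0$. So on that interval
\[
N(\theta)=\frac{\sin(\pi/(2k)-\theta)}{\cos(\pi/(2k))}.
\]
Hence $yN\ge\sin(\pi/(6k))\ge1/(3k)$ on the grid. In the normalization of Theorem~\ref{thm:converse}, the margin is at least $r/(6k^2)$.

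\emph{No much smaller classifier.} Suppose a network of width $m$ has error at most $1/8$. Fix $(r,\xi)$ at which its conditional error is at most $1/8$. Each run has probability at least $1/(4k)$, so at most $k/2$ runs are entirely misclassified. Deleting a run removes at most two of the $2k$ sign changes. So $\theta\mapsto f$ changes sign at least $k$ times around the circle. This function has at most $2m$ breakpoints, and between them it has the form $A_0+A_1\cos\theta+A_2\sin\theta$. Its zero set thus has at most $4m$ components, and $m\ge k/4$.

\emph{The kernel margin.} The harmonic $P(x)=\operatorname{Re}(x_1+ix_2)^k$ satisfies $yP\ge r^k/2$. Lemma~\ref{lem:poly} gives the two lower bounds on $\gamma$. For the upper bound, recall that $\norm{\nabla F^h}\le1$ and that $\nabla F^h$ vanishes on $\B$. Hence
\[
\gamma\le\E\big[y\langle\bar v,\phi_x\rangle\big]=\E_w\big[\bar v(w)^\top\nabla F^h(w)\big]\le\Pp(w\notin\B)=2^{-(d-2)/2}.\tag*{\qed}
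\]

\subsection{Proof of Theorem~\ref{thm:converse}}

\citet{newman} proved the following. For $N\ge5$ and $\Pi(t)=\prod_{j=0}^{N-1}(t+e^{-j/\sqrt N})$, the even rational function
\[
S(t)=t\,\frac{\Pi(t)-\Pi(-t)}{\Pi(t)+\Pi(-t)}
\]
is within $3e^{-\sqrt N}$ of $|t|$ on $[-1,1]$. Take $N=5+\lceil\ln^2(3/\gamma_0)\rceil$. The polynomial $Q(t)=2^{-N-1}(\Pi(t)+\Pi(-t))$ is even and has nonnegative coefficients. So $e^{-N^{3/2}}\le Q(0)\le Q(t)\le1$ on $[-1,1]$.

Define
\[
\tilde f(x)=\tfrac12\sum_j\alpha_j\big(u_j^\top x+S(u_j^\top x)\big),\qquad P(x)=\tilde f(x)\prod_jQ(u_j^\top x).
\]
Then $|\tilde f-f^*|\le\gamma_0/2$ on the sphere. The function $P$ is a polynomial of degree at most $kN+1$. It satisfies $|P|\le2$ on the sphere and $yP\ge\frac12\gamma_0e^{-kN^{3/2}}$ on the support.

If $f^*$ is even, then $\sum_j\alpha_ju_j=0$, so $P$ is even. If instead $x_d=1/\sqrt2$ on the support, multiply the odd part of $P$ by $\sqrt2\,x_d$. The result is an even polynomial of degree at most $kN+2$. It is bounded by $5$ on the sphere and agrees with $P$ on the support.

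In both cases Lemma~\ref{lem:poly} gives $\ln(1/\gamma)\le CkN(\sqrt N+\ln d)\le\Gamma$. Lemma~\ref{lem:wide} gives the bound on the width. \qed

\end{document}
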